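\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{dff}{Definition}

\newcommand\lea{<^+}
\newcommand\lel{<^{\log}}
\newcommand\K{\mathbf K}
\newcommand\I{\mathbf I}
\newcommand\m{\mathbf m}
\newcommand\dd{\mathbf d}
\newcommand\ut{\mathbf t}
\newcommand\E{\mathbf E}
\newcommand\ch{\mathcal H}
\newcommand\Q{\mathcal Q}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\id{\mathrm{id}}
\newcommand\Img{\mathrm{Image}}

\title{A Quantum Outlier Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outlier theorems say that a large sample has a member of high randomness deficiency unless the sample is exotic, meaning that it shares much information with the halting sequence. Epstein proved such a theorem for projectors on finitely many qubits and proposed looking for outliers in quantum field theory. We determine which quantum sources force outliers. Let the source be a state of a separable unital $C^*$-algebra. Relative to any sufficiently strong oracle, all non-exotic infinite sequences of orthogonal pure states have unbounded deficiency if and only if the source is of type I. For every other source, an algorithm with such an oracle samples a projector of infinite rank whose whole image has bounded deficiency. For a computable memoryless qubit source of entropy $S>0$, no oracle is needed and there is a sharp threshold. At every rate below $S/2$, a probabilistic algorithm produces a noiseless quantum code whose codewords have bounded deficiency. Above $S/2$, only exotic codes can have this property. For classical messages the threshold is $S$.
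\end{abstract}

\section{Introduction}

The randomness deficiency $\dd(x|p)$ measures the evidence that a data point $x$ gives against a model $p$. A single typical point is easy to generate, but a large collection of them is not. Epstein proved that an algorithm which samples many distinct strings, or many distinct infinite sequences, will with high probability include one of large deficiency \cite{Eps21,Eps22a}. Samples without such outliers exist, but they carry information about the halting sequence $\ch$ \cite{Eps21,Eps22b}. Related results appear in computability theory \cite{BP16}. For example, Barmpalias and Zhang showed that a Martin-L\"of random sequence which computes a pruned tree of unbounded width and bounded deficiency also computes $\ch$ \cite{BZ24}.

G\'acs \cite{Gacs01} defined the deficiency of a quantum state $\phi$ with respect to a source $\sigma$ by
$$\dd(\phi|\sigma)=\log\phi(\ut_\sigma),$$
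where $\ut_\sigma$ is a universal lower computable test. The starting point of this paper is Epstein's quantum outlier theorem \cite{Eps23}. Relativized to an $n$ qubit source $\sigma$, an elementary projector $P$ of rank $2^m$ satisfies
$$3m-2n\lel\max_{\phi\in\Img(P)}\dd(\phi|\sigma)+\I(\langle P\rangle;\ch).$$
Epstein concluded that schemes like Schumacher compression have to use outlying states, and named quantum field theory and black holes as places to look next. The inequality says nothing about infinite systems. This leaves two questions. Are outliers forced in every quantum system? At what rate does a quantum code begin to need them?

The answer to the first question is no, already for a chain of qubits with the uniform source. In that setting \emph{every} Martin-L\"of random sequence computes a family of continuum many orthogonal pure states of bounded deficiency. It also computes a projector of infinite rank on whose image the deficiency is bounded. Theorem \ref{thr:rate} proves this for all computable memoryless qubit sources of entropy $S>0$ and answers the second question for them. The threshold is $S/2$ qubits per site, which is half of Schumacher's rate. If the messages are classical, it is $S$ bits per site. By contrast, a non-exotic code with classical sequences as its codewords cannot keep the deficiency bounded at any positive rate.

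Theorem \ref{thr:type} treats an arbitrary state $\sigma$ of a separable unital $C^*$-algebra. Relative to a sufficiently strong oracle, outliers are forced exactly when $\sigma$ generates a von Neumann algebra of type I. Classical probability measures and density operators on a Hilbert space are of type I, so the earlier outlier theorems all lie on this side. The algebras used for bounded regions in quantum field theory \cite{Yng05} and for black holes \cite{CPW23} are of types III and II. Theorem \ref{thr:level} is a quantitative form that involves no oracle. Against the best test, the least expected score that a random projector of infinite rank can approach is the reciprocal of the weight of $\sigma$ outside its type I part.

The codes are built by scrambling blocks of qubits with random unitaries, after entangling part of each block with later blocks. It is known that withholding part of a scrambled system hides the rest from measurements. This is the principle behind approximate randomization and data locking \cite{HLSW04,DFHL10}, and the fraction $1/2$ already occurs in the hiding of qubits in \cite{HLSW04}. In our setting nothing is withheld. The codewords are pure and a test may examine every qubit. But each term of a test is essentially confined to finitely many blocks, and an infinite chain has no last block. To reach general sources, we prove a measure-theoretic form of Glimm's construction of a qubit chain inside an algebra that is not of type I \cite{Glimm61}. The lower bounds use random rank one tests, an idea taken from \cite{Eps23}.

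\section{Conventions}

Logarithms are binary. We write $\lea f$ for $<f+O(1)$ and $\lel f$ for $<f+O(\log(f+2))$. Constants may depend on the fixed objects of a statement, such as the source and the algorithm. Prefix free complexity is $\K$ and the universal semimeasure is $\m$. Put $\I(x;\ch)=\K(x)-\K(x|\ch)$. For infinite sequences we use Levin's mutual information \cite{Lev74},
$$\I(\alpha:\beta)=\log\sum_{x,y}\m(x|\alpha)\m(y|\beta)2^{\K(x)+\K(y)-\K(x,y)}.$$
Keeping a single term with $x=y$ gives
\begin{equation}\label{eq:info}
\I(x;\ch)\lea\I(\alpha:\ch)+\K(x|\alpha).
\end{equation}
A sequence $\alpha$ is \emph{exotic} if $\I(\alpha:\ch)=\infty$. An object is exotic if all of its descriptions are. The logarithm of the universal integrable test for the uniform measure is $\dd(\alpha)$. It is finite exactly on the Martin-L\"of random sequences.

\begin{lmm}[\cite{EL11,Lev16}]\label{lmm:el}
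For finite nonempty $G\subset\{0,1\}^*$, $\min_{x\in G}\K(x)\lel-\log\m(G)+\I(G;\ch)$.
\end{lmm}

\begin{lmm}[\cite{Lev74,Ver21}]\label{lmm:cons}
A probabilistic algorithm outputs an exotic sequence with probability $0$.
\end{lmm}

Relativizing to an oracle $X$ gives $X$ to all machines and replaces $\ch$ by their halting sequence. Both lemmas relativize. A statement holds for \emph{sufficiently strong} oracles if there is an $X_0$ such that it holds relative to every $X$ that computes $X_0$.

\paragraph{States and tests.}
A system is a separable unital $C^*$-algebra $A$ with a fixed sequence of generators. We refer to \cite{Tak79} for standard facts about operator algebras. The \emph{elementary} elements of $A$ are the $*$-polynomials in the generators with coefficients in $\mathbb Q[i]$. They are encoded as strings. We write $|b|^2=b^*b$. Two states are orthogonal if their norm distance is $2$. A \emph{description} of a state, or of a sequence of states, is a binary sequence from which the values on elementary elements can be uniformly computed.

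A \emph{$\sigma$-test} is a formal series $T=\sum_kt_k$ of positive elements of $A$ with $\sigma(T)\le1$, where $\phi(T)$ means $\sum_k\phi(t_k)$. A series is lower computable if $t_k=|b_k|^2$ for a computable sequence of elementary $b_k$. If $\sigma$ is computable, the usual enumeration gives a lower computable $\sigma$-test $\ut_\sigma$ such that every lower computable series $T$ with $\sigma(T)<\infty$ satisfies
\begin{equation}\label{eq:univ}
\phi(T)\le O(1)\,\phi(\ut_\sigma)\qquad\text{for all states }\phi.
\end{equation}
For \eqref{eq:univ} it is enough that one can compute elementary $b_k$ with $\|t_k-|b_k|^2\|\le2^{-k}$. So any given test satisfies \eqref{eq:univ} relative to a sufficiently strong oracle.

\begin{dff}[Quantum Randomness Deficiency]
$\dd(\phi|\sigma)=\log\phi(\ut_\sigma)$.
\end{dff}

This is the definition of \cite{Gacs01}, with elements of $A$ in place of matrices. The algebra of $n$ qubits is $\Q_n$. The \emph{qubit chain} $\Q$ is the closure of $\bigcup_n\Q_n$, with the matrix units as generators, and $\tau$ is its tracial state. A binary sequence $x$ defines a pure product state $\ket x$ of $\Q$, whose deficiency with respect to $\tau$ is $\dd(x)\pm O(1)$. By \eqref{eq:univ}, a state with $\dd(\phi|\tau)<\infty$ is quantum Martin-L\"of random in the sense of Nies and Scholz \cite{NS19}.

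\paragraph{Projectors.}
A \emph{projector of infinite rank} is a pair $P=(\pi,V)$, where $\pi$ is an irreducible representation of $A$ and $V$ is an isometry from $\ell^2$ into its Hilbert space. The set $\Img(P)$ consists of the pure states given by unit vectors in the range of $V$. We put
$$\|T\|_P=\sup_{\phi\in\Img(P)}\phi(T),\qquad\text{so that}\qquad\big\||b|^2\big\|_P=\|\pi(b)V\|^2.$$
A description of $P$ computes the matrix entries of $V^*\pi(b)V$ for elementary $b$. In a \emph{random projector} these entries are random variables on a standard probability space. A \emph{sampling method} is a probabilistic algorithm that almost surely outputs a description of a projector. Any given random projector can be sampled with a sufficiently strong oracle, because every Borel probability on $\{0,1\}^\infty$ is computable from some oracle.

\paragraph{Codes.}
A \emph{code} is a unital completely positive map $\Gamma:A\to\Q$. It sends a \emph{message}, which is a state $\psi$ of $\Q$, to the \emph{codeword} $\psi\circ\Gamma$. The classical messages are the states $\ket x$. A description of $\Gamma$ computes $\Gamma(b)$ in norm for elementary $b$.

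\begin{dff}[Noiseless Code]
A code $\Gamma$ is noiseless if for every irreducible representation $\theta$ of $\Q$ there are an irreducible representation $\pi$ of $A$ and an isometry $V$ with $\theta\circ\Gamma=V^*\pi(\cdot)V$.
\end{dff}

So a noiseless code takes pure messages to pure codewords and respects superpositions. Each choice of $\theta$ gives a projector $(\pi,V)$ of infinite rank. A composition of noiseless codes is noiseless.

Suppose $A=\Q$. A \emph{decoder} is a unital completely positive map $\mathcal D:\Q_k\to\Q_n$. The code \emph{achieves rate $R$} if for all large $n$ and $k=\lceil Rn\rceil$ some decoder has $\Gamma\circ\mathcal D=\id$. This says that the first $k$ message qubits can be recovered exactly from the first $n$ sites. We also need a much weaker notion. Let $\mathcal E$ be the channel that takes a $k$ qubit state $\psi$ to the restriction of $(\psi\otimes\tau)\circ\Gamma$ to $\Q_n$, and let $\Phi$ be the maximally entangled state of two $k$ qubit registers. The code \emph{conveys $k$ qubits in $n$ sites with fidelity $f$} if some decoder has
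$$\Tr\big[(\id\otimes\mathcal E)(\Phi)\,(\id\otimes\mathcal D)(\Phi)\big]\ge f.$$

\paragraph{Types.}
Let $\pi_\sigma$ be the GNS representation of $\sigma$ and $M=\pi_\sigma(A)''$. A projection $e\in M$ is abelian if $eMe$ is commutative. There is a unique central projection $z\in M$ such that $z$ is the central support of an abelian projection and $M(1-z)$ has no nonzero abelian projections. Put
$$c(\sigma)=\sigma(1-z).$$
The source $\sigma$ is \emph{of type I} if $z=1$, which is equivalent to $c(\sigma)=0$.

\section{Results}

\begin{thr}\label{thr:rate}
Let $\sigma=\rho^{\otimes\infty}$, where $\rho$ is a computable qubit state with von Neumann entropy $S>0$.
\begin{enumerate}
\item[(a)] For $0<R<S/2$ there is an algorithm that, given any Martin-L\"of random seed $\alpha$, outputs a noiseless code $\Gamma_\alpha$ that achieves rate $R$ and has
$$\sup_\psi\dd(\psi\circ\Gamma_\alpha|\sigma)\lea\dd(\alpha),$$
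where $\psi$ ranges over all messages.
\item[(b)] The same holds for $0<R<S$ if $\psi$ ranges over the classical messages.
\item[(c)] Let $R>S/2$ and $f>0$. Suppose a code conveys $\lceil Rn\rceil$ qubits in $n$ sites with fidelity $f$ for infinitely many $n$. If its codewords have bounded deficiency, then it is exotic.
\item[(d)] If a code achieves a rate $R>S$, then the codewords of its classical messages have unbounded deficiency.
\end{enumerate}
\end{thr}

By Lemma \ref{lmm:cons}, almost none of the codes in (a) and (b) are exotic. Parts (c) and (d) do not assume that the code is noiseless.

\begin{thr}\label{thr:type}
Let $\sigma$ be a state of a separable unital $C^*$-algebra. Relativized to any sufficiently strong oracle, the following are equivalent.
\begin{enumerate}
\item[(i)] The source $\sigma$ is of type I.
\item[(ii)] Every infinite sequence of pairwise orthogonal pure states $\phi_i$ with $\sup_i\dd(\phi_i|\sigma)<\infty$ is exotic.
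\item[(iii)] Every sampling method for projectors of infinite rank almost surely outputs a projector $P$ with $\sup_{\phi\in\Img(P)}\dd(\phi|\sigma)=\infty$.
\end{enumerate}
\end{thr}

\begin{thr}\label{thr:level}
Let $\sigma$ be a state of a separable unital $C^*$-algebra. Let $P$ range over random projectors of infinite rank and $T$ over all $\sigma$-tests, computable or not. With $1/0=\inf\emptyset=\infty$,
$$\inf_P\,\sup_T\,\E\|T\|_P=1/c(\sigma).$$
\end{thr}

\subsection{Non-Exotic Samples}

To find an outlier in a non-exotic sample, it is enough to guess a successful test with moderate probability.

\begin{lmm}\label{lmm:rare}
Let $\sigma$ be computable and let $\mathcal S$ be a set of states of bounded deficiency. Suppose that $\sup_{\phi\in\mathcal S}\phi(|b|^2)$ is lower computable from a non-exotic $\alpha$, uniformly in elementary $b$. Let
$$G_\ell=\Big\{b\text{ elementary}:\ \sigma(|b|^2)<1,\ \sup_{\phi\in\mathcal S}\phi(|b|^2)>2^\ell\Big\}.$$
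Then $\m(G_\ell)\le2^{-\ell/2}$ for all large $\ell$.
\end{lmm}

\begin{proof}
Suppose $\m(G_\ell)>2^{-\ell/2}$. From $\alpha$ and $\ell$ one can find a finite $G\subseteq G_\ell$ with $\m(G)>2^{-\ell/2}$. By \eqref{eq:info}, $\I(G;\ch)\le O(\log\ell)$. By Lemma \ref{lmm:el}, some $b\in G$ has $\K(b)\le\ell/2+O(\log\ell)$. The sum of $\m(b)|b|^2$ over all elementary $b$ with $\sigma(|b|^2)<1$ is a lower computable test. So some $\phi\in\mathcal S$ has $\dd(\phi|\sigma)\ge\ell/2-O(\log\ell)$, which bounds $\ell$.
\end{proof}

The next lemma lets us guess a scale at which the members of a sample have separated. Busy beaver numbers serve the same purpose in \cite{Eps21}.

\begin{lmm}\label{lmm:scale}
If $s_0:\mathbb N\to\mathbb N$ is computable from a non-exotic $\alpha$, then for all large $\ell$ there is an $s\ge s_0(\ell)$ with $\K(s)=O(\log\ell)$.
\end{lmm}

\begin{proof}
Let $x_j$ be the first string of length $j$ with $\K(x_j)\ge j$. Then $\I(x_j;\ch)\ge j-O(\log j)$. If every halting program shorter than $j$ stops within $s_0(\ell)$ steps, then $\K(x_j|\alpha)=O(\log j\ell)$, and \eqref{eq:info} gives $j=O(\log j\ell)$. This is false for $j=C\lceil\log\ell\rceil$ when $C$ and $\ell$ are large. So some program shorter than this $j$ halts after more than $s_0(\ell)$ steps. Let $s$ be its running time.
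\end{proof}

\subsection{A Code Without Outliers}

\begin{lmm}\label{lmm:pure}
Let $\Gamma:A\to\Q$ be a code. Let $n_k\to\infty$, and let $\iota_k:\Q_{n_k}\to A$ be $*$-homomorphisms, not necessarily unital, with $\Gamma\circ\iota_k=\id$. Put $p_k=\iota_k(1)$. If for each $b\in A$ the distance from $p_kbp_k$ to the range of $\iota_k$ tends to $0$, then $\Gamma$ is noiseless.
\end{lmm}

\begin{proof}
Let $\theta$ be irreducible and let $\theta\circ\Gamma=V^*\pi(\cdot)V$ be the minimal Stinespring dilation. For $\lambda\in\Q_{n_k}$, the vector $\pi(\iota_k\lambda)V\xi$ and its projection $V\theta(\lambda)\xi$ onto the range of $V$ have the same norm. So $\pi(\iota_k\lambda)V=V\theta(\lambda)$, and in particular $\pi(p_k)\ge VV^*$. The distance from $\pi(p_k)\pi(b)V\xi=\pi(p_kbp_k)V\xi$ to the range of $V$ therefore tends to $0$. The vectors $\pi(b)V\xi$ span a dense subspace, so $\pi(p_k)\to VV^*$ strongly. An operator $y\in\pi(A)'$ thus commutes with $VV^*$, and $V^*yV$ commutes with $\theta(\Q)$. So $y$ is a scalar on the range of $V$, and by minimality it is a scalar.
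\end{proof}

The following estimate is the basis of all our constructions. Let $\kappa:\Q\to\Q$ be either the identity (the \emph{quantum case}) or the conditional expectation onto the diagonal (the \emph{classical case}).

\begin{prp}\label{prp:code}
Let $\epsilon>0$ and let $r>0$ be rational, with $r<1/2$ in the quantum case and $r<1$ in the classical case. There is a noiseless code $\Gamma:\Q\to\Q$, computable from a sequence of independent Haar random unitaries, that achieves every rate below $r$ and satisfies
$$\E\big\|\kappa\Gamma(a)-\tau(a)1\big\|\le\epsilon\,\tau(a)\qquad\text{for all }a\ge0.$$
\end{prp}

\begin{proof}
\emph{The code.} Put $\gamma=1/2-r$ in the quantum case and $\gamma=(1-r)/2$ in the classical case. Fix an even integer $p\ge4/\gamma$. The letter $C$ denotes constants that depend only on $p$. Cut the chain into blocks, where block $k\ge1$ has $m_k=m_0+p\lceil\log k\rceil$ qubits and $m_0$ is a large constant. In block $k$, call $\lfloor rm_k\rfloor$ of the qubits \emph{message} qubits. If $k\ge2$, call one other qubit \emph{incoming}. The remaining qubits are \emph{outgoing}, and each block has at least one. Pair the $j$th outgoing qubit of the whole chain with the incoming qubit of block $j+1$.

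Let $\Gamma^0$ be the code that places the message on the message qubits and puts every pair in the state $(\ket{00}+\ket{11})/\sqrt2$. Let $U_k$ be independent Haar random unitaries on the blocks. Conjugation by $U=\bigotimes_kU_k$ is an automorphism of $\Q$. Put
$$\Gamma(a)=\Gamma^0(U^*aU).$$
Undoing the unitaries on an initial segment of blocks recovers its message qubits, so $\Gamma$ achieves every rate below $r$. For $\lambda\in\Q_k$ let $\iota_k(\lambda)=U\lambda q_kU^*$, where $\lambda$ acts on the first $k$ message qubits and $q_k$ projects the first $k$ pairs onto their state. If $b$ is supported on finitely many sites, then $\iota_k(1)\,b\,\iota_k(1)=\iota_k(\Gamma(b))$ for large $k$. Such $b$ are dense, so $\Gamma$ is noiseless by Lemma \ref{lmm:pure}.

\emph{Expansion over sets of blocks.} By continuity, we may assume that $a$ is supported on finitely many blocks and $\tau(a)=1$. Let $\tau_k$ be the normalized partial trace over block $k$. Write
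$$a=\sum_Ja_J,\qquad a_J=\prod_{k\in J}(\id-\tau_k)\prod_{k\notin J}\tau_k\,(a),$$
where $J$ ranges over subsets of these blocks. We have $a_\emptyset=1$. Fix $J\ne\emptyset$. Call a qubit in a block of $J$ \emph{kept} if it is a message qubit or if its partner is also in a block of $J$. Say that block $k$ keeps $\lfloor rm_k\rfloor+f_k$ qubits. Every pair contains an incoming qubit, so
\begin{equation}\label{eq:kept}
\sum_{k\in J}f_k\le2|J|.
\end{equation}
For an operator $y$ on block $k$, define an operator on its kept qubits by
$$\Delta_k(y)=2^{m_k}\big(\kappa\,\mathrm{tr}(U_k^*yU_k)-\tau(y)1\big).$$
Here $\mathrm{tr}$ is the normalized partial trace over the qubits that are not kept, and $\kappa$ acts on the message qubits. Since $a\ge0$, we can write $\prod_{k\notin J}\tau_k(a)=2^{\sum_{k\in J}m_k}\,\omega$ for a density matrix $\omega$ on the blocks of $J$. Let
$$X=\Big(\bigotimes_{k\in J}\Delta_k\Big)(\omega).$$
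The operator $U^*a_JU$ acts as the identity outside $J$, so $\Gamma^0$ takes the normalized trace over each of its qubits that is not kept. Thus $\kappa\Gamma(a_J)$ is obtained from the Hermitian matrix $X$ by evaluating the kept pairs in their state. Hence
$$\|\kappa\Gamma(a_J)\|^p\le\|X\|^p\le\Tr X^p.$$

\emph{One block.} Fix $k\in J$. Let $N$ be the dimension of its kept qubits and let $L=2^{m_k}/N$. The map $\kappa$ compresses to $N/N'$ diagonal blocks of size $N'$, where $N'=N$ in the quantum case and $N'=2^{f_k}$ in the classical case. In both cases $\sqrt{N'/L}\le2^{f_k-\gamma m_k}$.

For a unit vector $v$, the matrix $\Delta_k(\ket v\!\bra v)$ is distributed as $\kappa(NGG^*/\|G\|_2^2-1)$, where $G$ is an $N\times L$ matrix of independent standard complex Gaussians. This matrix is independent of $\|G\|_2^2/NL$, which has mean $1$. The product of the two is $Y-(\Tr Y/N)1$, where $Y=\kappa(GG^*/L-1)$. By Jensen's inequality, $\E\|\Delta_k(\ket v\!\bra v)\|^p\le2^p\,\E\|Y\|^p$. An $N'\times L$ standard Gaussian matrix $G'$ satisfies
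$$\E\|G'G'^*/L-1\|^p\le C\big(\sqrt{N'/L}+N'/L\big)^p,$$
by integrating the tail bound of \cite[Theorem 4.6.1]{Ver18}, applied to the real and imaginary parts together. Summing over the diagonal blocks gives
\begin{equation}\label{eq:block}
\E\|\Delta_k(\ket v\!\bra v)\|^p\le CN\big(4^{f_k}2^{-\gamma m_k}\big)^p.
\end{equation}

\emph{Many blocks.} The state $\omega$ may be entangled across the blocks, so we convert \eqref{eq:block} into a bound that is multiplicative. Define an operator $\Omega_k$ on $p$ copies of block $k$ by
$$\Tr\big[\Omega_k(y_1\otimes\dots\otimes y_p)\big]=\E\Tr\big[\Delta_k(y_1)\cdots\Delta_k(y_p)\big].$$
By multilinearity and the independence of the $U_k$,
$$\E\Tr X^p=\Tr\Big[\omega^{\otimes p}\bigotimes_{k\in J}\Omega_k\Big]\le\prod_{k\in J}\|\Omega_k\|.$$
By Haar invariance, $\Omega_k$ commutes with $u^{\otimes p}$ for every unitary $u$. By Schur--Weyl duality, it is a linear combination of the $p!$ operators that permute the copies. For large $m_0$ there are $p$ orthonormal vectors $v_1,\dots,v_p$ in the block. Each coefficient of the combination is then a value $\Tr[\Omega_k(y_1\otimes\dots\otimes y_p)]$ with $y_i=\ket{v_i}\!\bra{v_{s(i)}}$ for a permutation $s$. By polarization, each $y_i$ is a combination of rank one projections with coefficients of total modulus at most $2$. H\"older's inequality and \eqref{eq:block} now give $\|\Omega_k\|\le CN^2(4^{f_k}2^{-\gamma m_k})^p$. Since $N^{2/p}\le2^{\gamma m_k/2}$, inequality \eqref{eq:kept} yields
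$$\E\|\kappa\Gamma(a_J)\|\le\prod_{k\in J}\|\Omega_k\|^{1/p}\le\prod_{k\in J}C\,2^{-\gamma m_k/2}\le\prod_{k\in J}C\,2^{-\gamma m_0/2}k^{-2}.$$
The sum over $J\ne\emptyset$ is at most $\prod_k(1+C2^{-\gamma m_0/2}k^{-2})-1$. This is less than $\epsilon$ for large $m_0$.
\end{proof}

\subsection{Memoryless Sources}

\begin{proof}[Proof of Theorem \ref{thr:rate}]
\emph{Parts (a) and (b).} We reduce to the uniform source by the method used in randomness extraction \cite{Elias72} and entanglement concentration \cite{BBPS96}. The matrix $\rho$ has a computable eigenbasis. Split the space of $m$ qubits by Hamming weight in this basis, and split each part into at most $m+1$ subspaces whose dimensions are powers of two. This gives
$$\rho^{\otimes m}=\sum_jq_j2^{-l_j}W_jW_j^*,$$
where $(q_j)$ is a probability vector with at most $(m+1)^2$ entries, and the $W_j$ are isometries from $l_j$ qubits to $m$ qubits with orthogonal ranges. Comparing entropies shows that $\bar l=\sum_jq_jl_j\ge mS-2\log(m+1)$. Choose $m$, and an $r$ allowed by Proposition \ref{prp:code}, so that $r\bar l/m>R$.

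Draw $j_1,j_2,\dots$ independently from $(q_j)$, and let $\Lambda=\bigotimes_tW_{j_t}^*(\cdot)W_{j_t}$. Then $\E\,\tau\circ\Lambda=\sigma$. Put $\iota_k(\lambda)=W\lambda W^*$ with $W=\bigotimes_{t\le k}W_{j_t}$. Suppose the $l_{j_t}$ obey the law of large numbers. Then $\Lambda$ is a noiseless code by Lemma \ref{lmm:pure}, and the decoders $\lambda\mapsto\iota_k(\lambda)+\tau(\lambda)(1-\iota_k(1))$ show that it achieves every rate below $\bar l/m$.

Use the seed $\alpha$ to draw $\Lambda$ and, independently, the code $\Gamma$ of Proposition \ref{prp:code} with $\epsilon=1$. On a Martin-L\"of random seed the sampling procedures converge and the law of large numbers holds. So $\Gamma_\alpha=\Gamma\circ\Lambda$ is noiseless and achieves rate $R$. For $a\ge0$,
$$\E\|\kappa\Gamma_\alpha(a)\|\le2\,\E\,\tau(\Lambda(a))=2\sigma(a).$$
Let $F(\alpha)$ be the supremum of $\|\kappa\Gamma_\alpha(a)\|$ over the partial sums $a$ of $\ut_\sigma$. It is lower computable and $\E F\le2$, so $\log F(\alpha)\lea\dd(\alpha)$. The messages under consideration satisfy $\psi=\psi\circ\kappa$. Hence $\dd(\psi\circ\Gamma_\alpha|\sigma)\le\log F(\alpha)$ for all of them.

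\emph{Part (c).} Let $\eta=R-S/2$. There are uniformly computable typical projectors $\Pi_n\in\Q_n$, of rank at most $2^{n(S+\eta)}$ for large $n$, such that $\sigma(1-\Pi_n)$ decays exponentially. Applying \eqref{eq:univ} to $\sum_nn(1-\Pi_n)$ shows that, uniformly over a set of states of bounded deficiency,
\begin{equation}\label{eq:typ}
\phi(1-\Pi_n)=O(1/n).
\end{equation}
Suppose the code is not exotic and its codewords have bounded deficiency. Take a large $n$ as in the hypothesis. Let $N=2^{\lceil Rn\rceil}$, $\omega=(\id\otimes\mathcal E)(\Phi)$, $Y=(\id\otimes\mathcal D)(\Phi)$, and $\Pi=1\otimes\Pi_n$. We have $0\le Y\le1$ and $\Tr\omega Y\ge f$. By \eqref{eq:typ} for the codeword $\tau\circ\Gamma$,
$$(\Tr\omega\Pi Y\Pi)^{1/2}\ge(\Tr\omega Y)^{1/2}-(\Tr\omega(1-\Pi))^{1/2}\ge(f/2)^{1/2}.$$
The partial trace of $Y$ over its first factor is $\mathcal D(1/N)=1/N$. So $\Tr\Pi Y\Pi\le2^{n(S+\eta)}/N$, and therefore $\|\omega\|\ge fN2^{-n(S+\eta)}/2$. A top eigenvector of $\omega$ corresponds to a Kraus operator $F$ of $\mathcal E$ with
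$$\Tr F^*F=N\|\omega\|\ge f2^{\eta n}/2.$$

Let $g$ be a standard complex Gaussian vector on the first $n$ sites. The message proportional to $F^*g$ gives a codeword $\phi$ with $\phi(\ket g\!\bra g)\ge\|F^*g\|^2$. The variable $\|F^*g\|^2$ has mean $\Tr F^*F$, and its second moment is at most twice the square of its mean. By the Paley--Zygmund inequality, it exceeds half its mean with probability at least $1/8$. Also $\E\,\sigma(\ket g\!\bra g)=1$. So with probability at least $1/16$, both $\|F^*g\|^2>f2^{\eta n}/4$ and $\sigma(\ket g\!\bra g)<16$.

Let $b$ be an elementary matrix within $1/10$ of $\ket{0^n}\!\bra g/5$. On this event, $b$ lies in the set $G_\ell$ of Lemma \ref{lmm:rare}, where $\mathcal S$ is the set of codewords and $\ell=\lfloor\eta n/2\rfloor$. A probabilistic algorithm generates $b$ from $n$ alone. So $\m(G_\ell)\ge n^{-O(1)}$ for infinitely many $n$, contradicting Lemma \ref{lmm:rare}.

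\emph{Part (d).} Take typical projectors with $0<\eta<R-S$, and suppose the classical codewords have bounded deficiency. For strings $x$ of length $k=\lceil Rn\rceil$, the positive operators $Y_x=\mathcal D(\ket x\!\bra x)$ sum to $1$. The codeword $\phi_x$ of $\ket{x0^\infty}$ has $\phi_x(Y_x)=1$. By \eqref{eq:typ}, $\Tr\Pi_nY_x\Pi_n\ge\phi_x(\Pi_nY_x\Pi_n)\ge1/2$ for large $n$. Summing over $x$ gives $2^{n(S+\eta)}\ge2^{k-1}$, a contradiction.
\end{proof}

\subsection{Enlarging the Algebra}

Tests belong to $A$, but the type of a source is a property of its weak closure. The next lemma shows that, for states that pass a suitable test, countably many elements of the weak closure can be adjoined or removed.

\begin{lmm}\label{lmm:transfer}
Let $M$ be a von Neumann algebra on a separable Hilbert space, and let $\omega$ be a normal positive functional on $M$. Let $1\in A\subseteq B\subseteq M$ be separable $C^*$-algebras with $A''=M$. There are $\omega$-tests $T$ in $A$ and $T'$ in $B$ with the following properties.
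\begin{enumerate}
\item[(i)] If a representation $\pi$ of $B$ has a cyclic vector $\xi$ with $\langle\xi,\pi(T')\xi\rangle<\infty$, then $\pi(A)''=\pi(B)''$.
\item[(ii)] If a representation $\pi$ of $A$ has a cyclic vector $\xi$ with $\langle\xi,\pi(T)\xi\rangle<\infty$, then it extends to a representation of $B$ on the same space, in a way that does not depend on $\xi$. For each $b\in B$ and $\delta>0$ there is an $a\in A$ such that, for all such $\pi$ and all unit vectors $\zeta$,
\begin{equation}\label{eq:approx}
\omega(|b-a|^2)\le\delta^2,\qquad\|\pi(b-a)\zeta\|\le\delta\big(1+\langle\zeta,\pi(T)\zeta\rangle\big).
\end{equation}
The element $a$ can be taken from any given dense subset of $A$.
\end{enumerate}
\end{lmm}

\begin{proof}
Fix countable dense unital $*$-subalgebras $A^0\subseteq B^0$ of $A$ and $B$ over $\mathbb Q[i]$. For $b\in B^0$, Kaplansky's density theorem gives $a_k(b)\in A$ with $\|a_k(b)\|\le\|b\|$ that converge $*$-strongly to $b$. Take $a_k(b)=b$ for $b\in A^0$. For $b,b'\in B^0$ and $\lambda\in\mathbb Q[i]$, consider the sequences
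$$a_k(b)-b,\quad a_k(bb')-a_k(b)a_k(b'),\quad a_k(b+\lambda b')-a_k(b)-\lambda a_k(b'),\quad a_k(b^*)-a_k(b)^*.$$
There are countably many, and each is bounded and tends strongly to $0$. After passing to a diagonal subsequence of the indices $k$, each such sequence $(y_k)$ and each $x\in B^0$ satisfy
$$\sum_k4^k\omega(|y_kx|^2)<\infty.$$
The same then holds for $y_k=a_{k+1}(b)-a_k(b)$. Let $T'$ be a sum of all these series $\sum_k4^k|y_kx|^2$, with positive weights small enough that $\omega(T')\le1$. Let $T$ consist of those series in which $x\in A^0$ and all $y_k$ lie in $A$.

In (i), $\pi(a_k(b))\to\pi(b)$ on the dense set $\pi(B^0)\xi$, and hence strongly. So $\pi(B)\subseteq\pi(A)''$.

In (ii), $\pi(a_k(b))$ is Cauchy on the dense set $\pi(A^0)\xi$, so it has a strong limit, which we call $\pi(b)$. The last three kinds of sequences show that this defines a $*$-homomorphism on $B^0$. It is contractive, so it extends to $B$. For $b\in B^0$, summing the increments gives
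$$\|\pi(b-a_k(b))\zeta\|\le C_b2^{-k}\langle\zeta,\pi(T)\zeta\rangle^{1/2},$$
where $C_b$ depends only on $b$. This proves \eqref{eq:approx} for $b\in B^0$. The remaining claims follow by approximating $b$ and $a$ in norm.
\end{proof}

\subsection{The Type I Part}\label{sec:one}

Fix a source $\sigma$, with $M$ and $z$ as in Section 2. Sum $|a|^2$ over a dense sequence of $a\in\ker\pi_\sigma$, repeating each term infinitely often. The result is a test. So for sufficiently strong oracles every state of finite deficiency vanishes on $\ker\pi_\sigma$, and we may assume $A\subseteq M$.

Let $e$ be an abelian projection with central support $z$. A maximal orthogonal family of projections subequivalent to $e$ gives partial isometries $v_1,v_2,\dots\in M$, possibly zero, with
$$v_j^*v_j\le e,\qquad\sum_jv_jv_j^*=z.$$
The elements $v_j^*av_k$ with $a\in A$ form a separable subset of the commutative algebra $eMe$. From countably many of their spectral projections we obtain projections $e_w\in eMe$, indexed by binary strings, such that $e_\emptyset=e$, $e_w=e_{w0}+e_{w1}$, and the closed span of the $e_w$ contains every $v_j^*av_k$.

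Let $B$ be generated by $A$, $z$, the $v_j$, and the $e_w$. Let $T$ be the test of Lemma \ref{lmm:transfer} for $\omega=\sigma$. A state $\phi$ with $\phi(T)<\infty$ extends to $B$ through its GNS representation. We denote the extension by $\phi$ as well.

\begin{prp}\label{prp:one}
Relativized to any sufficiently strong oracle, every infinite sequence of pairwise orthogonal pure states $\phi_i$ of bounded deficiency with $\phi_i(z)=1$ for all $i$ is exotic.
\end{prp}

\begin{proof}
\emph{The oracle.} Let $r_s=z-\sum_{j\le s}v_jv_j^*$. Choose $s_l$ with $\sigma(r_{s_l})\le4^{-l}$, and choose $a_l$ as in \eqref{eq:approx} for $b=r_{s_l}$ and $\delta=2^{-l}$. The series $T''=\sum_l|a_l|^2$ has $\sigma(T'')<\infty$. If $\phi(T)$ and $\phi(T'')$ are finite, then \eqref{eq:approx} gives $\phi(r_s)\to0$. We require that the oracle compute $\sigma$, that \eqref{eq:univ} hold for $T$ and $T''$, and that the oracle provide elementary $a$ as in \eqref{eq:approx} for each $b=e_wv_j^*$ and each rational $\delta$.

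Suppose the sequence has a non-exotic description $\alpha$. The numbers $\phi_i(T)$ are bounded. So by \eqref{eq:approx}, the values $\phi_i(v_je_wv_k^*)$ are uniformly computable from $\alpha$.

\emph{Coordinates.} Let $(\pi_i,\xi_i)$ be the GNS representation of $\phi_i$, extended to $B$. Since $\phi_i(z)=1$ and $\phi_i(r_s)\to0$, we have $\xi_i=\sum_j\pi_i(v_jv_j^*)\xi_i$. So $\pi_i(e)\ne0$. As $\pi_i$ is irreducible and $eBe$ is commutative, $\pi_i(e)$ has rank one. Let $\eta_i$ be a unit vector in its range. There are a sequence $x_i\in\{0,1\}^\infty$ and a unit vector $u_i=(u_{ij})_j\in\ell^2$ with
$$\pi_i(e_w)\eta_i=[w\sqsubset x_i]\,\eta_i,\qquad\pi_i(v_j^*)\xi_i=u_{ij}\eta_i,\qquad\xi_i=\sum_ju_{ij}\pi_i(v_j)\eta_i,$$
where $[w\sqsubset x_i]$ is $1$ if $w$ is a prefix of $x_i$ and $0$ otherwise.

Suppose $i\ne i'$ and $x_i=x_{i'}$. The number $\langle\eta_i,\pi_i(v_j^*av_k)\eta_i\rangle$ is determined by $x_i$, because $v_j^*av_k$ lies in the closed span of the $e_w$. So the vector $\xi'=\sum_ju_{i'j}\pi_i(v_j)\eta_i$ represents $\phi_{i'}$ on $A$. The states are orthogonal, and hence $\langle u_i,u_{i'}\rangle=\langle\xi_i,\xi'\rangle=0$.

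Let $\zeta_i^s$ be the vector with coordinates $u_{ij}[w\sqsubset x_i]$, indexed by $j\le s$ and $w\in\{0,1\}^s$. We have shown that $\langle\zeta_i^s,\zeta_{i'}^s\rangle\to\delta_{ii'}$ as $s\to\infty$. The matrix $\ket{\zeta_i^s}\!\bra{\zeta_i^s}$ is computable from $\alpha$, since it is block diagonal in $w$ and $\phi_i(v_je_wv_k^*)=\bar u_{ij}u_{ik}[w\sqsubset x_i]$.

Given $\ell$, put $t=2^{\ell+4}$ and $N=2\cdot8^t$. Using $\alpha$, search for an $s_0=s_0(\ell)$ such that, for all distinct $i,i'\le N$,
$$1-\|\zeta_i^{s_0}\|^2<\frac1{4N},\qquad|\langle\zeta_i^{s_0},\zeta_{i'}^{s_0}\rangle|<\frac1{4N}.$$
Let $s\ge s_0$. If $x_i$ and $x_{i'}$ differ in their first $s$ bits, then $\langle\zeta_i^s,\zeta_{i'}^s\rangle=0$. Otherwise, by the Cauchy--Schwarz inequality, this inner product is within $1/(4N)$ of its value at $s_0$. So for every $s\ge s_0$ the Gram matrix of $\zeta_1^s,\dots,\zeta_N^s$ is at least $1/2$ times the identity. By Lemma \ref{lmm:scale} we can fix such an $s$ with $\K(s)=O(\log\ell)$.

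\emph{A random test.} Take independent standard complex Gaussians $\gamma_{jw}$, and put
$$g=\sum_{j\le s}\ \sum_{w\in\{0,1\}^s}\gamma_{jw}\,e_wv_j^*.$$
Then $\E|g|^2=\sum_{j\le s}v_jv_j^*\le1$, so $\sigma(|g|^2)<2$ with probability at least $1/2$. Also $\pi_i(g)\xi_i=Z_i\eta_i$, where $Z_i=\sum_{j,w}\gamma_{jw}(\zeta_i^s)_{jw}$. By the bound on the Gram matrix, $(Z_i)_{i\le N}$ is distributed as $Z'+Z''/\sqrt2$, where $Z''$ is a standard Gaussian vector independent of $Z'$. Among discs of a given radius, the centered one has the largest Gaussian measure. Conditioning on $Z'$ therefore gives
$$\Pr\Big(\max_{i\le N}|Z_i|^2\le t\Big)\le\big(1-\exp(-2t)\big)^N\le\exp(-2).$$
So with probability more than $1/3$, both $\sigma(|g|^2)<2$ and $\max_i\phi_i(|g|^2)>2^{\ell+4}$.

From the $\gamma_{jw}$ and a bound on the $\phi_i(T)$, the oracle computes an elementary $b$ such that $|b-g/2|^2$ has value at most $1/100$ in $\sigma$ and in every $\phi_i$. On the above event, $b$ lies in the set $G_\ell$ of Lemma \ref{lmm:rare} for $\mathcal S=\{\phi_i\}$. A probabilistic algorithm generates $b$ from $s$ without using $\alpha$. So $\m(G_\ell)\ge\ell^{-O(1)}$ for all large $\ell$, contradicting Lemma \ref{lmm:rare}.
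\end{proof}

\subsection{The Parts of Types II and III}

\begin{prp}\label{prp:cont}
Let $M$ be a von Neumann algebra on a separable Hilbert space with no nonzero abelian projections. Let $\sigma$ be a normal state of $M$, and let $A\ni1$ be a separable $C^*$-algebra with $A''=M$. For every $\epsilon>0$ there is a random projector $(\pi,V)$ of infinite rank for $A$ such that
$$\E\|\pi(a)V\|^2\le(1+\epsilon)\,\sigma(|a|^2)\qquad\text{for all }a\in A.$$
\end{prp}

\begin{proof}
We dominate $\sigma$ by a mixture $\omega$ of uniform qubit chains whose mass is close to $1$. We then use Proposition \ref{prp:code} on a random one of these chains, and finally correct for the difference between $\omega$ and $\sigma$. Fix $0<\delta<1/4$.

\emph{Frames.} A \emph{frame} of depth $k$ is a family $(w_x)_{x\in\{0,1\}^k}$ in $M$ with $w_x^*w_y=\delta_{xy}q$ for a nonzero projection $q$, called its base. A frame and a normal positive functional $\nu$ on $qMq$ determine the functional
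\begin{equation}\label{eq:node}
b\mapsto2^{-k}\sum_x\nu(w_x^*bw_x)
\end{equation}
on $M$, which has mass $\nu(q)$. A \emph{refinement} is a frame $w_{xi}=w_xu_i$ of depth $k+1$, where $u_0,u_1\in qMq$ and $u_i^*u_j=\delta_{ij}q'$. For finite $Y\subset M$, a frame is \emph{$(Y,\eta)$-flat} if for each $b\in Y$ the matrix $(w_x^*bw_y)_{x,y}$ is within $\eta$ in norm of $\lambda\otimes q$ for a scalar matrix $\lambda\in\Q_k$. In that case the matrix of $b$ in any refinement is within $\eta$ of $(\lambda\otimes1)\otimes q'$, since the row $(u_0,u_1)$ has norm $1$.

Fix a frame, a finite $Y$, and $\eta>0$. For every nonzero projection $p\le q$ there is a $(Y,\eta)$-flat refinement with $u_0,u_1\in pMp$. Indeed, $p$ is not abelian, so it contains two orthogonal, equivalent, nonzero projections. These give a refinement with some base $q'$. Now treat in turn the real and imaginary parts of the finitely many entries $w_{xi}^*bw_{yj}$ with $b\in Y$. Compress each to the current base, and shrink the base to a nonzero spectral projection of the compression for a short interval. If $q''$ is the final base, then $u_0q''$ and $u_1q''$ give a flat refinement.

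Let $\mathcal C$ be the convex cone generated by the functionals
\begin{equation}\label{eq:child}
b\mapsto\tfrac12\big(\nu'(u_0^*bu_0)+\nu'(u_1^*bu_1)\big)
\end{equation}
on $qMq$, where the refinement is $(Y,\eta)$-flat and $\nu'\ne0$ is normal and positive on $q'Mq'$. We claim that $\mathcal C$ is norm dense among the normal positive functionals on $qMq$. If not, the Hahn--Banach theorem gives a self-adjoint $b\in qMq$ that is not positive, but on which every member of $\mathcal C$ is nonnegative. Let $p$ be a nonzero spectral projection of $b$ for an interval $(-\infty,-\beta]$ with $\beta>0$. A flat refinement inside $pMp$ makes \eqref{eq:child} negative, a contradiction.

Given $\nu\neq0$, approximate it by a member of $\mathcal C$, then approximate the positive part of the difference, and so on, with rapidly decreasing errors. It follows that $\nu$ is \emph{dominated} by a countable sum of functionals \eqref{eq:child} whose total mass is as close to $\nu(q)$ as we wish.

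\emph{A tree of frames.} Choose $\delta_k>0$ with $\prod_k(1+\delta_k)\le1+\delta$. We build a countably branching tree. Each node $s$ carries a frame and a nonzero functional $\nu_s$, and $\omega_s$ denotes the functional \eqref{eq:node}. The root has $w_\emptyset=1$ and $\nu=\sigma$. Given the nodes of depth less than $k$, let $B_k$ be the $C^*$-algebra generated by $A$ and their frames, and fix a dense sequence in it. Let $Y_k$ consist of the first $k$ terms of the sequences for $B_1,\dots,B_k$. By the previous step, each node $s$ of depth $k-1$ can be given children $t$ whose frames are $(Y_k,1/k)$-flat refinements of its own, with
$$\omega_s\le\sum_t\omega_t,\qquad\sum_t\omega_t(1)\le(1+\delta_k)\,\omega_s(1).$$
The sets $Y_k$ increase, and their union is dense in the separable algebra $B=\overline{\bigcup_kB_k}$. The sums of the $\omega_s$ over depth $k$ increase with $k$. They converge in norm to a normal functional $\omega$ with
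$$\sigma\le\omega,\qquad\omega(1)\le1+\delta.$$

For a node $s$ of depth $k$, let $\mu(s)$ be the limit, as $l\to\infty$, of the total mass of its descendants of depth $l$. By monotone convergence, $\mu(s)$ is the sum of $\mu(t)$ over the children $t$ of $s$. Moreover,
\begin{equation}\label{eq:mass}
1\le\mu(s)/\omega_s(1)\le\prod_{l>k}(1+\delta_l).
\end{equation}
Choose a random infinite branch that passes through each node $s$ with probability $\mu(s)/\omega(1)$. For its node $s$ of depth $k$, define a unital completely positive map $\Lambda_k:B\to\Q_k$ by
$$\Lambda_k(b)=\big(\nu_s(w_x^*bw_y)/\omega_s(1)\big)_{x,y}.$$
By flatness, $\|\Lambda_l(b)-\Lambda_k(b)\|\le2/k$ for $b\in Y_k$ and $l\ge k$. So the $\Lambda_k$ converge pointwise in norm to a code $\Lambda:B\to\Q$. Put $\iota_k(\lambda)=\sum_{x,y}\lambda_{xy}w_xw_y^*\in B$. Then $\Lambda\circ\iota_k=\id$, and for $b\in Y_k$ flatness says that $\iota_k(1)\,b\,\iota_k(1)$ is within $1/k$ of the range of $\iota_k$. By Lemma \ref{lmm:pure}, $\Lambda$ is noiseless. Since $\tau\circ\Lambda_k=\omega_s/\omega_s(1)$, inequality \eqref{eq:mass} gives
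$$\E\,\tau\circ\Lambda=\omega/\omega(1)\le\omega\quad\text{on }B.$$

Independently draw $\Gamma$ from the quantum case of Proposition \ref{prp:code}, with error $\delta$. Fix an irreducible representation $\theta$ of $\Q$ on $\ell^2$. Then $\theta\circ\Gamma\circ\Lambda=V^*\pi(\cdot)V$ for a random projector $(\pi,V)$ for $B$, and
\begin{equation}\label{eq:omega}
\E\|\pi(b)V\|^2\le(1+\delta)\,\omega(|b|^2)
\end{equation}
for all $b\in B$. By monotone convergence, each $\omega$-test is almost surely bounded on the image of this projector. Every nonzero vector is cyclic for $\pi$. So by Lemma \ref{lmm:transfer}(i), the restriction of $\pi$ to $A$ is almost surely irreducible. We keep only this restriction.

\emph{From $\omega$ to $\sigma$.} Since $\sigma\le\omega$, Sakai's Radon--Nikodym theorem \cite[Theorem 1.24.3]{Sakai71} gives an $h\in M$ with $0\le h\le1$ and $\sigma(b)=\omega(hbh)$ for all $b\in M$. By Lemma \ref{lmm:transfer}(ii), $\pi$ almost surely extends to the algebra generated by $A$ and $h$. By \eqref{eq:approx} and Fatou's lemma, \eqref{eq:omega} holds on this algebra too.

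Let $Z=V^*\pi(h^2)V$. Taking $b=(1-h^2)^{1/2}$ in \eqref{eq:omega} gives
$$\E\|1-Z\|\le(1+\delta)(\omega(1)-1)\le2\delta.$$
Condition on the event $\|1-Z\|\le\sqrt\delta$, which has probability at least $1-2\sqrt\delta$. On this event $V'=\pi(h)VZ^{-1/2}$ is an isometry, and $\|\pi(a)V'\|^2\le\|\pi(ah)V\|^2/(1-\sqrt\delta)$. Since $\omega(|ah|^2)=\sigma(|a|^2)$, the conditional expectation of $\|\pi(a)V'\|^2$ is at most
$$\frac{1+\delta}{(1-\sqrt\delta)(1-2\sqrt\delta)}\,\sigma(|a|^2).$$
For small $\delta$, the projector $(\pi,V')$ under the conditional law is as required.
\end{proof}

\subsection{Arbitrary Sources}

\begin{proof}[Proof of Theorem \ref{thr:level}]
Write $c=c(\sigma)$. If $c>0$, apply Proposition \ref{prp:cont} to the algebra $M(1-z)$, the image of $A$ in it, and the state $\sigma((1-z)\,\cdot\,)/c\le\sigma/c$. By monotone convergence, the resulting random projector has $\E\|T\|_P\le(1+\epsilon)/c$ for every $\sigma$-test $T$.

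Conversely, let $P=(\pi,V)$ be a random projector with $\Theta=\sup_T\E\|T\|_P<\infty$. Take an oracle that is strong enough for Proposition \ref{prp:one} and for sampling $P$. Almost surely $\|\ut_\sigma\|_P<\infty$, and by Lemma \ref{lmm:cons} almost surely $P$ is not exotic. In that event $\pi$ vanishes on $\ker\pi_\sigma$ and extends to the algebra $B$ of Section \ref{sec:one}. Since $z$ is central, $\pi(z)$ is $0$ or $1$. The columns of $V$ give a non-exotic sequence of orthogonal pure states $\phi_i$ of bounded deficiency. By Proposition \ref{prp:one}, $\pi(z)=0$.

Choose $a_k\in A$ as in \eqref{eq:approx} for $b=1-z$ and $\delta=2^{-k}$. Then $\sigma(|a_k|^2)\to c$, and almost surely $\phi_1(|a_k|^2)\to1$. By Fatou's lemma,
$$1\le\liminf_k\E\,\phi_1(|a_k|^2)\le\Theta\lim_k\sigma(|a_k|^2)=\Theta c.$$
So $c>0$ and $\Theta\ge1/c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:type}]
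If $\sigma$ is of type I, then $z=1$ and (ii) is Proposition \ref{prp:one}. Statement (ii) implies (iii) by Lemma \ref{lmm:cons}, applied to the states given by the columns of $V$. If $\sigma$ is not of type I, Theorem \ref{thr:level} gives a random projector $P$ with $\E\|T\|_P\le2/c(\sigma)$ for all tests $T$. Every sufficiently strong oracle samples $P$, and the bound applies to the universal test of that oracle. So the deficiency is almost surely bounded on $\Img(P)$, and (iii) fails.
\end{proof}

\section{Discussion}

The proof of Proposition \ref{prp:one} explains why the classical outlier theorem has a quantum counterpart. For a type I source, a typical pure state amounts to a binary sequence together with a vector, and finitely many coordinates capture almost all of the vector. For other sources, a pure state can stay highly mixed at every finite scale. The same random code then defeats tests of any computational power, as long as they do not depend on its seed.

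Theorems \ref{thr:type} and \ref{thr:level} apply to the settings proposed in \cite{Eps23}. Take a normal state of a separably acting algebra of type II or III, and let the observables be any separable, weakly dense, unital $C^*$-subalgebra. Then $c(\sigma)=1$, so there are random projectors of infinite rank on which no test has expected maximal score above $1+\epsilon$. The states in their images are pure on the $C^*$-algebra of observables. They are not normal on its weak closure, which has no normal pure states.

Three questions remain. Theorem \ref{thr:rate} does not decide the rates $S/2$ and $S$ themselves. We do not know the thresholds for sources with memory, such as Gibbs states of interacting chains. We also do not know for which computable sources the oracle in Theorem \ref{thr:type} can be removed, since the proof of Proposition \ref{prp:cont} is not constructive.

\end{document}
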